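\documentclass[11pt,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}

\title{Unbounded Irreversibility of Quantum No-Signalling-Assisted
Zero-Error Communication over Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a graph \(G\), consider all finite-dimensional classical--quantum
channels whose outputs on distinct nonadjacent vertices are orthogonal.
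Duan and Winter proved that the least no-signalling-assisted zero-error
capacity of such a channel is \(\log_2\vartheta(G)\), where \(\vartheta\)
is the Lov\'asz number. We prove that the least simulation cost
\(\log_2\Sigma(G)\) is not bounded by any function of \(\vartheta(G)\).
Neither is the least Holevo capacity, nor the entanglement-assisted
chromatic number of the complement. If the nonadjacent pairs are the
\(n\)-bit strings at Hamming distance \(2n/3\), then \(\vartheta=4\), yet
every such channel has Holevo capacity at least
\((\frac12-o(1))\log_2n\). Other distances show that the dimension bound
of Li and Li on the communication--simulation ratio remains tight, up to
a polylogarithmic factor, when the simulator need only reproduce the
confusability graph. The main tool is a reverse hypercontractive
inequality with quantum side information and with the classical
constants. For each \(0<\eta\leq1\) we also construct arbitrarily large
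\(N\)-vertex graphs with \(\vartheta\leq2+\eta\) and
\(\Sigma\geq\exp(\frac14\sqrt{\eta\ln N/\ln\ln N})\). Finally, we locate
the point at which the Lov\'asz number loses control. For
\(0<\alpha<1\), the least R\'enyi radius of order \(\alpha\) is at most
\((1-\alpha)^{-1}\log_2\vartheta\), and we prove that this factor is
optimal.
\end{abstract}

\begin{IEEEkeywords}
Zero-error communication, no-signalling correlations, channel simulation,
Lov\'asz number, reverse hypercontractivity.
\end{IEEEkeywords}

\section{Introduction}

Shannon's theory of zero-error communication retains one feature of a
noisy channel. This is its confusability graph \(G\), in which two inputs
are adjacent when the receiver cannot tell them apart with certainty
\cite{Shannon}. The standard computable upper bound on the resulting
capacity is the Lov\'asz number \(\vartheta(G)\) \cite{Lovasz}.

Duan and Winter gave this bound an exact operational meaning by letting
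the two parties share quantum no-signalling (QNS) correlations \cite{DW}.
To a channel with Kraus operator space \(K\) they attached two rates. The
first is the assisted zero-error capacity \(C_{0,\NS}(K)\). The second is
the simulation cost \(S_{0,\NS}(K)\), the asymptotic number of noiseless
bits per use needed to implement exactly some channel with Kraus
operators in \(K^{\otimes n}\). For a classical--quantum channel
\(x\mapsto\rho_x\) with output support projections \(P_x\), these rates
are \(\log_2A(K)\) and \(\log_2\Sigma(K)\), where
\begin{align}
A(K)&=\min\{\Tr T:\ T\succeq0,\ \Tr(P_xT)\geq1\ \ \forall x\},
\label{eq:A}\\
\Sigma(K)&=\min\{\Tr T:\ 0\preceq F_x\preceq T,\ F_x=P_xF_xP_x,\
\Tr F_x=1\ \ \forall x\}.\label{eq:SigmaK}
\end{align}
Call a family of density operators \((\rho_x)_{x\in V(G)}\) a
\emph{representation} of \(G\) if \(\rho_x\rho_y=0\) whenever \(x\) and
\(y\) are distinct and nonadjacent. The minimum of \(A(K)\) over all
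representations of \(G\) is \(\vartheta(G)\) \cite[Theorem~5]{DW}.

Communication and simulation are not inverse to each other. Li and Li
\cite{LiLi} introduced a multiplicative semidefinite bound \(\Gamma\) on
the capacity and related it to the simulation bound \(\Sigma^-\) of Wang
and Duan \cite{WD}. For classical--quantum channels with \(r\)-dimensional
output they proved the sharp inequality
\begin{equation}
\Sigma(K)\leq\Bigl(\frac{1+\sqrt r}{2}\Bigr)^2A(K).
\label{eq:LiLi}
\end{equation}
No two outputs of their extremal pure-state channel are orthogonal. Its
confusability graph is therefore complete, and a constant channel
represents that graph at no cost. This raises the question of how much
irreversibility survives when only the graph is prescribed and the
cheapest channel may be chosen.

The relevant quantities are
\begin{align}
\Sigma(G)&:=\inf\{\Tr T:\ (\rho_x)\text{ represents }G,\
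\rho_x\preceq T\ \ \forall x\},\label{eq:SigmaG}\\
\log_2\vartheta_\alpha(G)&:=\inf_{(\rho_x),\,\sigma}\ \max_x
D_\alpha(\rho_x\|\sigma),\qquad0\leq\alpha\leq1.\label{eq:thetaalpha}
\end{align}
Here \((\rho_x)\) ranges over representations of \(G\) in any finite
dimension, \(\sigma\) ranges over density operators, and \(D_\alpha\) is
the Petz--R\'enyi divergence. Thus \(\log_2\Sigma(G)\) is the least
simulation cost of a representation, \(\log_2\vartheta_1(G)\) is the
least Holevo capacity, and
\begin{equation}
\vartheta(G)=\vartheta_0(G)\leq\vartheta_\alpha(G)\leq\vartheta_1(G)
\leq\Sigma(G).\label{eq:chain}
\end{equation}

The closest earlier work is that of Mghirbi and Douglas \cite{MD}, to whom
the family \(\vartheta_\alpha\) is due. They extend it to order two, where
it equals \(\Sigma\). They prove that all its members belong to the
entanglement-assisted asymptotic spectrum of graphs \cite{LZ}, and that it
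contains a continuum of distinct parameters. In particular, \(\Sigma\) is
multiplicative and differs from \(\vartheta\). Strong powers of a
separating graph make \(\Sigma/\vartheta\) large, but they keep
\(\log\Sigma/\log\vartheta\) fixed. To our knowledge, it was not known
whether \(\Sigma\) is bounded by some function of \(\vartheta\). The same
question arises for the entanglement-assisted chromatic number
\(\chi^*(\overline G)\geq\Sigma(G)\), whose standard lower bounds are
\(\vartheta\) and its variants \cite{BBLPS,CMRSSW}. It is different from
the recently settled question of whether the entanglement-assisted
capacity can lie below \(\vartheta\) \cite{EAcap}.

We show that no such function exists, already for \(\vartheta_1\). Let
\(d\) be even with \(n/2<d<n\), and put \(\eps:=2d/n-1\). Let \(G_{n,d}\)
be the graph on \(\{\pm1\}^n\) in which two distinct strings are
nonadjacent exactly when their Hamming distance is \(d\). We prove
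\[
\vartheta(G_{n,d})\leq1+\frac1\eps,\qquad
\log_2\vartheta_1(G_{n,d})\geq
\frac{1-\eps}{1+\eps}\log_2\frac{(1-\eps)^2n}{32\ln^2n}.
\]
For \(d=2n/3\), the Shannon capacity and the QNS-assisted capacity of the
graph are both exactly two bits. Nevertheless, every quantum channel that
represents it has ordinary classical capacity at least
\((\frac12-o(1))\log_2n\). For \(\eps\) of order \(1/\ln n\), we obtain a
channel \(K\) with \(r\)-dimensional output whose confusability graph
satisfies
\[
\Sigma(G)\geq\frac{c\,r}{\ln^3r}\,A(K),
\]
with an absolute constant \(c>0\). Almost the whole gap permitted by
\eqref{eq:LiLi} can thus be forced by the graph alone.

The lower bound also applies to the quantum chromatic number of the
Hamming graph \(\overline{G_{n,d}}\). The earlier bounds known to us place
that number between \(1+1/\eps\) and \(2d\) \cite{CFHYZ}. We conclude that
it is \(n^{\Theta(1)}\) for fixed \(0<\eps<1\).

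Our proof follows the plan of Benabbas, Hatami, and Magen \cite{BHM} for
the density version of the Frankl--R\"odl theorem \cite{FR}; see also
\cite{KOTZ}. One replaces exact distance by independent noise and then
applies reverse hypercontractivity. The new ingredient is a version of the
latter for quantum ensembles \(\rho,\rho'\) on the cube that have the same
mean:
\[
\E\Tr\bigl[\sqrt{\rho'}\;\mathsf U_\eps\sqrt\rho\,\bigr]\geq
\exp\Bigl(-\frac{1+\eps}{1-\eps}\cdot\frac{\cI(\rho)+\cI(\rho')}2\Bigr).
\]
Here \(\mathsf U_\eps\) is the noise operator and \(\cI\) is the Holevo
information. The dimension does not appear, and the constant is that of
the scalar inequality \cite{Borell,MORSS}. We use the semigroup method of
Gross \cite{Gross}, in the reverse form of Mossel, Oleszkiewicz, and Sen
\cite{MOS}. Reverse hypercontractivity for quantum Markov semigroups was
studied by Beigi, Datta, and Rouz\'e \cite{BDR}. In our setting the noise
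is classical, and the quantum system is side information with a fixed
marginal.

On Hamming graphs, \(\Sigma\) is at most logarithmic in the number \(N\)
of vertices. An independent argument gives, for each \(0<\eta\leq1\),
Cayley graphs with a much larger gap:
\[
\vartheta\leq2+\eta,\qquad
\Sigma\geq\exp\Bigl(\frac14\sqrt{\frac{\eta\ln N}{\ln\ln N}}\Bigr).
\]
The same construction shows that the exponent in
\[
\vartheta_\alpha(G)\leq\vartheta(G)^{1/(1-\alpha)},\qquad0<\alpha<1,
\]
is optimal. Hence, in the chain \eqref{eq:chain}, the parameters bounded
by a function of \(\vartheta\) are exactly those of order below one. We do
not determine whether \(\Sigma\) can be a positive power of \(N\) while
\(\vartheta\) stays bounded.

Section~\ref{sec:prelim} states the trace inequalities we need and relates
the graph parameters to general quantum channels. Section~\ref{sec:rhc}
proves the reverse hypercontractive inequality, and
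Section~\ref{sec:hamming} applies it to Hamming graphs.
Section~\ref{sec:cayley} treats the Cayley graphs and the orders below
one. An elementary eigenvalue estimate is proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

Graphs are finite and simple, and Hilbert spaces have finite dimension. We
write \(\ln\) for the natural logarithm and \(\|\cdot\|_p\) for the
Schatten norms.

\subsection{Divergences and Trace Inequalities}

For density operators and \(0\leq\alpha<1\), set
\(D_\alpha(\rho\|\sigma):=(\alpha-1)^{-1}\log_2\Tr(\rho^\alpha\sigma^{1-\alpha})\).
This is nondecreasing in \(\alpha\), and its limit \(D_1\) is the relative
entropy. The Holevo capacity of \(x\mapsto\rho_x\) equals
\(\min_\sigma\max_xD_1(\rho_x\|\sigma)\) \cite{SW}. If \(\rho\preceq T\),
operator monotonicity of the logarithm gives
\(D_1(\rho\|T/\Tr T)\leq\log_2\Tr T\). Together with
\cite[Theorem~5]{DW}, these facts yield \eqref{eq:chain}.

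We use the following published results.
\begin{enumerate}
\item[(F1)] The function \(\mathsf D(a\|b):=\Tr a(\ln a-\ln b)\) is
jointly convex on positive definite operators. For Hermitian \(Z\), the
map \(a\mapsto\Tr\exp(Z+\ln a)\) is concave \cite{Lieb,Carlen}.

\item[(F2)] For Hermitian \(X,Y\) and a density operator \(\rho\), one has
\(\Tr e^{X+Y}\leq\Tr e^Xe^Y\) and \(\ln\Tr e^X\geq\Tr\rho(X-\ln\rho)\).
These are the Golden--Thompson inequality and the Gibbs variational
principle \cite{Carlen}.

\item[(F3)] For Hermitian \(X,Y\), there is a finite positive measure
\(\mu\) of compact support such that
\(\Tr e^{X+uY}=\int e^{u\lambda}\,d\mu(\lambda)\) for all real \(u\). This
is Stahl's theorem, formerly the BMV conjecture \cite{Stahl}. It is
usually stated for semidefinite \(Y\); adding a multiple of the identity
removes that restriction.

\item[(F4)] For \(\sigma\succeq0\), any operator \(X\), and \(0<s<1\),
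\[
\|\sigma^{s/2}X\sigma^{s/2}\|_{1/s}\leq
\|X\|_\infty^{1-s}\,\|\sigma^{1/2}X\sigma^{1/2}\|_1^{s}.
\]
For \(\sigma\succ0\) this is the three-lines theorem for Schatten norms
\cite{Beigi}, applied to \(z\mapsto\sigma^{z/2}X\sigma^{z/2}\). The
general case follows by continuity.
\end{enumerate}

\subsection{Graphs, Kraus Operator Spaces, and Colourings}

An \emph{orthonormal representation} of \(G\) is a family of unit vectors
\(\psi_x\) that are orthogonal on distinct nonadjacent vertices. The
Lov\'asz number is the minimum of \(\max_x|\langle v|\psi_x\rangle|^{-2}\)
over such families and unit vectors \(v\) \cite{Lovasz}. Real and complex
vectors give the same value.

Let \(K\) be the span of the Kraus operators of a quantum channel with
input space \(A=\mathbb C^{V(G)}\) and output space \(B\). We call \(K\)
\emph{compatible} with \(G\) if \(K|x\rangle\perp K|y\rangle\) for all
distinct nonadjacent \(x,y\). Equivalently, \(K^\dagger K\) lies in the
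operator system of \(G\). Let \(P\) be the projection onto
\(\{\sum_x|x\rangle\otimes E|x\rangle:E\in K\}\). By \cite{LiLi,WD},
\begin{gather}
\Sigma^-(K)=\min\{\Tr T:\ 0\preceq F\preceq I_A\otimes T,\ F=PFP,\
\Tr_BF\succeq I_A\},\label{eq:SigmaMinus}\\
2^{C_{0,\NS}(K)}\leq\Gamma(K)\leq\Sigma^-(K)\leq\Gamma(K)^2,\qquad
\log_2\Sigma^-(K)\leq S_{0,\NS}(K).\label{eq:GammaChain}
\end{gather}
Nothing else about \(\Gamma\) will be needed.

The entanglement-assisted chromatic number \(\chi^*(\overline G)\) is the
least \(c\) for which there are a density operator \(\rho\) and operators
\(\rho_x^i\succeq0\), \(1\leq i\leq c\), with \(\sum_i\rho^i_x=\rho\) and
\(\rho^i_x\rho^i_y=0\) for all edges \(xy\) of \(\overline G\). It is at
most the quantum chromatic number \(\chi_q(\overline G)\) \cite{BBLPS}.

The following routine observation transfers lower bounds on the graph
parameters to all of these quantities.

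\begin{proposition}\label{prop:transfer}
Let a quantum channel have a Kraus operator space \(K\) compatible with
\(G\). Then its Holevo capacity is at least \(\log_2\vartheta_1(G)\), and
\[
S_{0,\NS}(K)\geq\log_2\Sigma(G),\qquad\Gamma(K)\geq\sqrt{\Sigma(G)}.
\]
The infimum of \(S_{0,\NS}(K)\) over compatible \(K\) equals
\(\log_2\Sigma(G)\). Moreover, \(\Sigma(G)\leq\chi^*(\overline G)\).
\end{proposition}

\begin{IEEEproof}
The outputs on the inputs \(|x\rangle\langle x|\) represent \(G\), which
proves the first claim.

Let \((F,T)\) be feasible in \eqref{eq:SigmaMinus}. The diagonal block
\(F_x:=\langle x|F|x\rangle\) has range in \(K|x\rangle\), has trace at
least one, and satisfies \(0\preceq F_x\preceq T\). So
\((F_x/\Tr F_x)_x\) is a representation dominated by \(T\), and
\(\Sigma(G)\leq\Sigma^-(K)\). The two displayed bounds now follow from
\eqref{eq:GammaChain}. Conversely, a representation dominated by \(T\)
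defines a compatible classical--quantum channel whose cost is at most
\(\log_2\Tr T\), by \eqref{eq:SigmaK}.

Finally, an entanglement-assisted colouring gives the representation
\(\bigoplus_i\rho_x^i\), which is dominated by \(I_c\otimes\rho\).
\end{IEEEproof}

\section{Reverse Hypercontractivity with Quantum Side Information}
\label{sec:rhc}

In this section \(\E\) is the uniform average over \(x\in\{\pm1\}^n\), and
\(x^i\) is \(x\) with its \(i\)th sign changed. For \(0<\eps\leq1\) and an
operator-valued function \(f\), let \(\mathsf U_\eps f(x)\) be the mean of
\(f(y)\), where each sign of \(x\) is changed independently with
probability \((1-\eps)/2\) to produce \(y\). Then
\(f_t:=\mathsf U_{e^{-t}}f\) satisfies
\begin{equation}
\partial_tf_t(x)=\frac12\sum_{i=1}^n\bigl(f_t(x^i)-f_t(x)\bigr).
\label{eq:heat}
\end{equation}
Logarithms and square roots of functions are taken pointwise.

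\subsection{A Variational Quantity with Fixed Marginal}

\begin{definition}
An \emph{ensemble with mean} \(\sigma\), where \(\sigma\) is a density
operator, is a function \(\omega\) on \(\{\pm1\}^n\) with
\(\omega(x)\succeq0\) and \(\E\omega=\sigma\). Its \emph{information} is
\[
\cI(\omega):=\E\Tr(\omega\ln\omega)-\Tr(\sigma\ln\sigma).
\]
\end{definition}

The values \(\omega(x)\) need not have unit trace. When they do,
\(\cI(\omega)\) is the Holevo information of the uniform input, in nats.

Fix \(\sigma\succ0\). For a Hermitian-valued function \(h\), define
\begin{equation}
\Psi(h):=\max_\omega\ \{\E\Tr(\omega h)-\cI(\omega)\},\label{eq:Psi}
\end{equation}
where \(\omega\) ranges over the ensembles with mean \(\sigma\).

\begin{lemma}\label{lem:var}
The maximizer \(\omega_h\) in \eqref{eq:Psi} is unique and depends
continuously on \(h\). The function \(\Psi\) is continuously
differentiable, with derivative \(g\mapsto\E\Tr(\omega_hg)\) at \(h\), and
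\(\Psi(0)=0\). Each \(\omega_h(x)\) is positive definite, and
\(\ln\omega_h(x)-h(x)\) does not depend on \(x\).
\end{lemma}

\begin{IEEEproof}
The feasible set is compact and convex. On it, \(\cI\) is continuous and
strictly convex, with minimum zero at the constant ensemble. This gives
uniqueness, continuity, and \(\Psi(0)=0\). Comparing maximizers gives
\[
\E\Tr(\omega_hg)\leq\Psi(h+g)-\Psi(h)\leq\E\Tr(\omega_{h+g}\,g),
\]
from which the claim about the derivative follows.

Put \(\omega^u:=(1-u)\omega_h+u\sigma\). For \(0<u<1\), the derivative of
the objective along this segment is
\[
\E\Tr[(\sigma-\omega_h)h]
+\frac{\E\Tr(\omega^u\ln\omega^u)-\E\Tr(\sigma\ln\omega^u)}{1-u}.
\]
If some \(\omega_h(x)\) were singular, this would tend to \(+\infty\) as
\(u\downarrow0\), because \(\sigma\succ0\). That contradicts maximality.
Every small Hermitian perturbation of mean zero is therefore feasible.
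Stationarity says that \(h-\ln\omega_h\) is orthogonal to all of them, so
it is constant.
\end{IEEEproof}

\subsection{Two Entropy Inequalities}

For a positive definite ensemble, define
\[
\mathcal D(\omega):=\frac14\sum_{i=1}^n\E\Tr\bigl[
(\omega(x^i)-\omega(x))(\ln\omega(x^i)-\ln\omega(x))\bigr].
\]
The first lemma is a matrix modified logarithmic Sobolev inequality. Its
tensorization step is the subadditivity of matrix entropy of Chen and
Tropp \cite{CT}. We give the proof because the constant matters.

\begin{lemma}\label{lem:mlsi}
Every positive definite ensemble satisfies
\(\mathcal D(\omega)\geq2\,\cI(\omega)\).
\end{lemma}

\begin{IEEEproof}
We begin with two points \(a,b\succ0\). Put \(M:=(a+b)/2\),
\(\Delta:=(a-b)/2\), and \(\gamma(u):=\Tr(M+u\Delta)\ln(M+u\Delta)\) for
\(|u|\leq1\). Then
\[
\gamma''(u)=\int_0^\infty
\Tr\Bigl[\bigl((M+sI+u\Delta)^{-1}\Delta\bigr)^2\Bigr]\,ds.
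\]
The integrand equals \(\sum_jy_j^2/(1+uy_j)^2\), where \(y_j\in(-1,1)\)
are the eigenvalues of \((M+sI)^{-1/2}\Delta(M+sI)^{-1/2}\). Hence
\(\gamma''\) is convex, and \(\gamma''(u)+\gamma''(-u)\) is nondecreasing
on \([0,1]\). It follows that
\(\int_{-1}^1(|u|-\frac12)\gamma''(u)\,du\geq0\). Therefore
\begin{equation}
\mathsf D(a\|M)+\mathsf D(b\|M)
=\int_{-1}^1(1-|u|)\gamma''(u)\,du
\leq\frac12\int_{-1}^1\gamma''(u)\,du
=\frac14\Tr[(a-b)(\ln a-\ln b)].
\label{eq:twopoint}
\end{equation}

Now let \(\omega_i\) be the average of \(\omega\) over the coordinates
\(i+1,\dots,n\). Telescoping, followed by joint convexity (F1), gives
\[
\cI(\omega)=\sum_{i=1}^n\E\,\mathsf D(\omega_i\|\omega_{i-1})
\leq\sum_{i=1}^n\E\,\mathsf D\Bigl(\omega(x)\Big\|
\frac{\omega(x)+\omega(x^i)}2\Bigr).
\]
By the symmetry \(x\leftrightarrow x^i\) and \eqref{eq:twopoint}, the last
sum is at most \(\frac12\mathcal D(\omega)\).
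\end{IEEEproof}

The second lemma takes the place of the Stroock--Varopoulos inequality in
the scalar proof.

\begin{lemma}\label{lem:sv}
Let \(f\) be positive definite at every point, let \(q<1\) with
\(q\neq0\), and let \(t\geq0\). Then \(\omega:=\omega_{q\ln f_t}\)
satisfies
\[
\E\Tr(\omega\,\partial_t\ln f_t)\geq\frac{1-q}{q^2}\,\mathcal D(\omega).
\]
\end{lemma}

\begin{IEEEproof}
For neighbouring points \(x\) and \(y=x^i\), put
\(a_u:=(1-u)f_t(x)+uf_t(y)\) and
\[
\ell(x,y):=\Tr\Bigl[\omega(x)\,\frac{d}{du}\Big|_{u=0}\ln a_u\Bigr].
\]
By \eqref{eq:heat},
\begin{equation}
\E\Tr(\omega\,\partial_t\ln f_t)
=\frac14\sum_{i=1}^n\E\bigl[\ell(x,x^i)+\ell(x^i,x)\bigr].
\label{eq:ell}
\end{equation}

Let \(Z:=\ln\omega(x)-\ln f_t(x)\). By (F1), the function
\(u\mapsto\Tr\exp(Z+\ln a_u)\) is concave on \([0,1]\). Its derivative at
zero is \(\ell(x,y)\). Hence
\[
\ell(x,y)\geq\Tr\exp\bigl(\ln\omega(x)+\ln f_t(y)-\ln f_t(x)\bigr)
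-\Tr\omega(x).
\]
Lemma~\ref{lem:var} gives
\(\ln f_t(y)-\ln f_t(x)=(\ln\omega(y)-\ln\omega(x))/q\). Define
\[
\phi(u):=\Tr\exp\bigl((1-u)\ln\omega(x)+u\ln\omega(y)\bigr),
\qquad u\in\mathbb R.
\]
Applying the preceding bound in both directions, we obtain
\begin{equation}
\ell(x,y)+\ell(y,x)\geq\phi(1/q)+\phi(1-1/q)-\phi(0)-\phi(1).
\label{eq:phi}
\end{equation}

By (F3), \(\phi(\frac12+u)=\int e^{u\lambda}d\mu(\lambda)\) for a positive
measure \(\mu\). The function
\[
g(w):=\phi(\tfrac12+\sqrt w)+\phi(\tfrac12-\sqrt w)
=2\int\cosh(\lambda\sqrt w)\,d\mu(\lambda)
\]
is thus a power series with nonnegative coefficients, and is convex on
\([0,\infty)\). Take \(w:=(1/q-1/2)^2\), so that
\(w-\frac14=(1-q)/q^2\). The right side of \eqref{eq:phi} is
\(g(w)-g(\frac14)\), which is at least \((w-\frac14)g'(\frac14)\).
Finally,
\[
g'(\tfrac14)=\phi'(1)-\phi'(0)
=\Tr[(\omega(y)-\omega(x))(\ln\omega(y)-\ln\omega(x))].
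\]
Substitution into \eqref{eq:ell} proves the lemma.
\end{IEEEproof}

\subsection{The Overlap Inequality}

\begin{theorem}\label{thm:rhc}
Let \(\rho,\rho'\) be ensembles on \(\{\pm1\}^n\) with the same mean, and
let \(0<\eps<1\). Then
\begin{equation}
\E\Tr\bigl[\sqrt{\rho'}\;\mathsf U_\eps\sqrt\rho\,\bigr]\geq
\exp\Bigl(-\frac{1+\eps}{1-\eps}\cdot\frac{\cI(\rho)+\cI(\rho')}2\Bigr).
\label{eq:rhc}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let \(\sigma\) be the common mean. All values of both ensembles are
supported on \(\ran\sigma\), so we may assume \(\sigma\succ0\). Both sides
of \eqref{eq:rhc} are continuous. After mixing the ensembles with the
constant ensemble \(\sigma\), we may also assume that they are positive
definite.

Set \(f:=\sqrt\rho\) and
\[
\Lambda(q,t):=\int_0^1\E\Tr\bigl(\omega_{uq\ln f_t}\ln f_t\bigr)\,du.
\]
By Lemma~\ref{lem:var}, \(\Lambda\) is continuous, including at \(q=0\),
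and \(\Lambda(q,t)=\Psi(q\ln f_t)/q\) for \(q\neq0\). For \(q\neq0\) and
\(\omega:=\omega_{q\ln f_t}\), the same lemma gives
\[
\partial_q\Lambda=\frac{\cI(\omega)}{q^2},\qquad
\partial_t\Lambda=\E\Tr(\omega\,\partial_t\ln f_t).
\]
Let \(q(t):=1-\eps e^{2t}\), so that \(q<1\) and \(q'=-2(1-q)\). Except at
the single time when \(q=0\), Lemmas~\ref{lem:sv} and~\ref{lem:mlsi} give
\[
\frac d{dt}\Lambda(q(t),t)\geq
\frac{1-q}{q^2}\bigl(\mathcal D(\omega)-2\,\cI(\omega)\bigr)\geq0.
\]
Hence \(\Lambda(q(t),t)\) is nondecreasing.

At \(t=0\) we have \(q=1-\eps>0\), and we insert \(\rho\) in
\eqref{eq:Psi}. At \(t=\ln(1/\eps)\) we have \(q=-(1-\eps)/\eps<0\), and
we insert \(\rho'\). Division by this negative number reverses the
inequality. We obtain
\begin{equation}
\E\Tr(\rho'\ln\mathsf U_\eps f)+\frac{\eps}{1-\eps}\,\cI(\rho')
\geq\E\Tr(\rho\ln f)-\frac1{1-\eps}\,\cI(\rho).
\label{eq:logform}
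\end{equation}

Now apply (F2), using the Gibbs principle on the direct sum over \(x\):
\begin{align*}
\ln\E\Tr\bigl[\sqrt{\rho'}\;\mathsf U_\eps f\bigr]
&\geq\ln\E\Tr\exp\bigl(\tfrac12\ln\rho'+\ln\mathsf U_\eps f\bigr)\\
&\geq\E\Tr(\rho'\ln\mathsf U_\eps f)-\tfrac12\E\Tr(\rho'\ln\rho').
\end{align*}
Since the means agree,
\(\E\Tr(\rho\ln f)-\frac12\E\Tr(\rho'\ln\rho')=\frac12(\cI(\rho)-\cI(\rho'))\).
By \eqref{eq:logform}, the last display is therefore at least
\[
\Bigl(\frac12-\frac1{1-\eps}\Bigr)\cI(\rho)
-\Bigl(\frac12+\frac\eps{1-\eps}\Bigr)\cI(\rho'),
\]
which is the exponent in \eqref{eq:rhc}.
\end{IEEEproof}

Some condition on the means is necessary. Two constant ensembles with
orthogonal values have zero information and zero overlap.

\section{Unbounded Irreversibility for Hamming Graphs}
\label{sec:hamming}

Throughout this section \(d\) is even, \(n/2<d<n\), and
\(\eps:=2d/n-1\in(0,1)\). Recall that the distinct nonadjacent pairs of
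\(G_{n,d}\) are the pairs in \(\{\pm1\}^n\) at Hamming distance \(d\).

\subsection{A Channel with Bounded Zero-Error Capacity}

The upper bounds come from the usual vector representation of the cube.

\begin{proposition}\label{prop:upper}
There is a classical--quantum channel with \((n+1)\)-dimensional output
and confusability graph \(G_{n,d}\) whose Kraus operator space
\(K_{n,d}\) satisfies
\[
\vartheta(G_{n,d})\leq A(K_{n,d})\leq1+\frac1\eps.
\]
Moreover, \(\Sigma(G_{n,d})\leq n+1\) and
\(\log_2\vartheta_1(G_{n,d})\leq1+(1+\eps)^{-1}\log_2n\).
\end{proposition}

\begin{IEEEproof}
Take the pure outputs
\[
|\psi_x\rangle:=\frac1{\sqrt{1+\eps}}\Bigl(\sqrt\eps\,|0\rangle
+\frac1{\sqrt n}\sum_{i=1}^nx_i|i\rangle\Bigr).
\]
Strings at distance \(w\) have inner product \(2(d-w)/(n(1+\eps))\), which
vanishes exactly when \(w=d\). Use \(T=(1+1/\eps)|0\rangle\langle0|\) in
\eqref{eq:A} and \(T=I\) in \eqref{eq:SigmaG}. In \eqref{eq:thetaalpha},
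use
\(\sigma=\frac12|0\rangle\langle0|+\frac1{2n}\sum_{i=1}^n|i\rangle\langle i|\).
\end{IEEEproof}

\subsection{A Lower Bound for Every Representation}

The \emph{weight} of a string is its number of entries \(-1\). For
\(S\subseteq\{1,\dots,n-1\}\), let \(\chi_S(z):=\prod_{i\in S}z_i\). For
\(|S|=j\), let \(\kappa_j(w)\) be the mean of \(\chi_S\) over the strings
of weight \(w\) in \(\{\pm1\}^{n-1}\), and put
\[
\lambda_j:=\tfrac12\bigl(\kappa_j(d-1)+\kappa_j(d)\bigr),\qquad
\delta:=\frac{32\ln^2n}{(1-\eps)^2n}.
\]
Estimates of the following kind appear in \cite{BHM,KOTZ}. The appendix
proves the form used here.

\begin{lemma}\label{lem:kraw}
For \(0\leq j\leq n-1\), one has \(|\lambda_j-(-\eps)^j|\leq\delta\).
\end{lemma}

\begin{theorem}\label{thm:hamming}
Let \(d\) be even with \(n/2<d<n\), and let \(\eps=2d/n-1\). Then
\[
\log_2\vartheta_1(G_{n,d})\geq
\frac{1-\eps}{1+\eps}\,\log_2\frac{(1-\eps)^2n}{32\ln^2n}.
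\]
\end{theorem}

\begin{IEEEproof}
Let \((\rho_x)\) represent \(G_{n,d}\). For \(z\in\{\pm1\}^{n-1}\), let
\(\bar z:=(z,\prod_iz_i)\), and define ensembles on \(\{\pm1\}^{n-1}\) by
\[
\rho(z):=\rho_{\bar z},\qquad\rho'(z):=\rho(-z).
\]
They have the same mean and the same information. Furthermore,
\(\cI(\rho)/\ln2\) is at most the Holevo capacity of \(x\mapsto\rho_x\).

Expand \(f:=\sqrt\rho=\sum_S\widehat f(S)\chi_S\). The coefficients are
Hermitian, so the numbers \(a_S:=\Tr\widehat f(S)^2\) are nonnegative.
Their sum is \(\E\Tr\rho=1\).

Choose a weight from \(\{d-1,d\}\) with equal probabilities, and let \(e\)
be a uniformly random string of that weight. Write \(ze\) for the
coordinatewise product. Since \(d\) is even, \(\bar z\) and
\(\overline{ze}\) are at distance exactly \(d\) in both cases. Hence
\(f(z)f(ze)=0\), and
\[
0=\E_{z,e}\Tr[f(z)f(ze)]=\sum_S\lambda_{|S|}\,a_S.
\]
Lemma~\ref{lem:kraw} now gives
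\[
\E\Tr\bigl[\sqrt{\rho'}\;\mathsf U_\eps\sqrt\rho\,\bigr]
=\sum_S(-\eps)^{|S|}a_S\leq\delta.
\]
By Theorem~\ref{thm:rhc},
\(\cI(\rho)\geq\frac{1-\eps}{1+\eps}\ln(1/\delta)\). The representation
was arbitrary, so the theorem follows.
\end{IEEEproof}

\subsection{Operational Consequences}

\begin{corollary}\label{cor:four}
Let \(3\mid n\) and \(G:=G_{n,2n/3}\). The independence number of \(G\)
and \(\vartheta(G)\) both equal \(4\), while
\[
\frac{\sqrt n}{9\ln n}\leq\vartheta_1(G)\leq\Sigma(G)
\leq\chi^*(\overline G)\leq\chi_q(\overline G).
\]
None of these four parameters is bounded by a function of \(\vartheta\).
The same is true of the infimum of \(\Gamma(K)\) over compatible Kraus
operator spaces.
\end{corollary}

\begin{IEEEproof}
Here \(\eps=1/3\), so \(\vartheta(G)\leq4\). Repeating each of the four
even-weight strings of length three \(n/3\) times gives four strings at
mutual distance \(2n/3\). They form an independent set, which proves the
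first assertion. Theorem~\ref{thm:hamming} gives
\(\vartheta_1(G)\geq(n/(72\ln^2n))^{1/2}\). The rest follows from
\eqref{eq:chain} and Proposition~\ref{prop:transfer}.
\end{IEEEproof}

\begin{corollary}\label{cor:dimension}
There is a constant \(c>0\) with the following property. For all
sufficiently large \(r\), some classical--quantum channel with
\(r\)-dimensional output, Kraus operator space \(K\), and confusability
graph \(G\) satisfies
\[
\frac{c\,r}{\ln^3r}\,A(K)\leq\vartheta_1(G)\leq\Sigma(G)\leq\Sigma(K)
\leq\Bigl(\frac{1+\sqrt r}2\Bigr)^2A(K).
\]
\end{corollary}

\begin{IEEEproof}
Put \(n:=r-1\), let \(d\) be the least even integer with
\(d\geq\frac n2(1+1/\ln n)\), and take \(K:=K_{n,d}\). For large \(n\) we
have \(1/\ln n\leq\eps\leq2/\ln n\) and \(1\leq1/\delta\leq n\).
Proposition~\ref{prop:upper} gives \(A(K)\leq1+\ln n\).
Theorem~\ref{thm:hamming} gives
\[
\vartheta_1(G)\geq\delta^{-(1-2\eps)}\geq\frac{n^{-2\eps}}{\delta}
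\geq e^{-4}\,\frac{(1-\eps)^2n}{32\ln^2n}.
\]
This proves the first inequality. The next two follow from
\eqref{eq:chain} and the definitions, and the last is \eqref{eq:LiLi}.
\end{IEEEproof}

\section{Larger Gaps and Sharp Bounds Below Order One}
\label{sec:cayley}

This section does not use Sections~\ref{sec:rhc} and~\ref{sec:hamming}.
Its graphs are built from \(m\) cycles whose length is of order \(L\).
Each cycle contributes \(O(L^{-2})\) to our bound on \(\ln\vartheta\), but
at least \(1/(L+1)\) to \(\ln\Sigma\). The construction is in the spirit
of Bourgain's set of recurrence that is not a van der Corput set
\cite{Bourgain}. Passing to sums of subspaces, and following subspaces
around a cycle, are familiar from the study of rank bounds
\cite{CMRSSW,BC}. Here traces of positive operators replace dimensions.

\subsection{A Family of Cayley Graphs}

\begin{definition}
Let \(k\geq2\) and \(m\geq1\) be integers, and let \(L\geq3\) be odd. In
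the group \(\mathbb Z_{kL}^m\), put
\[
\mathcal G:=\bigcup_{j=1}^m\
\{-1,0,1\}^{j-1}\times\{L,2L,\dots,(k-1)L\}\times\{0\}^{m-j}.
\]
This set is symmetric and does not contain zero. The graph \(H_{k,L,m}\)
has vertex set \(\mathbb Z_{kL}^m\), and distinct vertices \(x,y\) are
nonadjacent exactly when \(x-y\in\mathcal G\).
\end{definition}

\begin{proposition}\label{prop:cayleytheta}
If \(\beta:=\frac{k-1}2(e^{6m/L^2}-1)<1\), then
\(k\leq\vartheta(H_{k,L,m})\leq k/(1-\beta)\).
\end{proposition}

\begin{IEEEproof}
Write \(e_1,\dots,e_m\) for the standard generators. The multiples of
\(Le_1\) form an independent set of size \(k\), which gives the lower
bound.

Let \(\zeta:=e^{2\pi\mathrm i/(kL)}\). For a real signed measure \(\nu\)
on a power of \(\mathbb Z_{kL}\), put
\(\widehat\nu(g):=\sum_\xi\nu(\xi)\zeta^{\xi\cdot g}\).

Fix \(a\in\{1,\dots,k-1\}\). The points \(\zeta^\xi\) with
\(\xi\equiv a\pmod k\) form a regular \(L\)-gon. The point \(1\) lies on
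the short arc between its neighbouring vertices \(\zeta^a\) and
\(\zeta^{a-k}\). Since \(L\) is odd, a third vertex lies opposite the side
joining them. Write \(1\) as a real affine combination of these three
vertices. The first two coefficients are positive. The third is negative,
and its modulus is the ratio of the distances of \(1\) and of the third
vertex from the line through that side. This ratio is at most
\[
\frac{1-\cos(\pi/L)}{1+\cos(\pi/L)}=\tan^2\frac\pi{2L}\leq\frac3{L^2}.
\]
The three coefficients define a signed measure \(\nu_a\) on
\(\mathbb Z_{kL}\) with
\[
\|\nu_a\|_1\leq1+\frac6{L^2},\qquad
\widehat\nu_a(0)=\widehat\nu_a(\pm1)=1,\qquad
\widehat\nu_a(cL)=e^{2\pi\mathrm iac/k}\quad(c\in\mathbb Z).
\]

Let \(\nu:=\sum_{a=1}^{k-1}\nu_a^{\otimes m}\). Its total mass is \(k-1\),
and \(\widehat\nu=-1\) on \(\mathcal G\). Split it into positive and
negative parts, \(\nu=\nu_+-\nu_-\). The mass of \(\nu_-\) is
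\(\beta_0:=\frac12(\|\nu\|_1-k+1)\leq\beta<1\). We may therefore define,
by convolution, the nonnegative measure
\[
p:=\frac{1-\beta_0}k\Bigl(\mathbf 1_{\{0\}}
+\nu_+*\sum_{\ell\geq0}\nu_-^{*\ell}\Bigr).
\]
Since \(\nu_+\) has mass \(k-1+\beta_0\), the measure \(p\) has mass one.
On \(\mathcal G\) we have \(\widehat\nu_+/(1-\widehat\nu_-)=-1\), and so
\(\widehat p=0\) there. The vectors
\(|\psi_x\rangle:=\sum_\xi\sqrt{p(\xi)}\,\zeta^{\xi\cdot x}|\xi\rangle\)
thus form an orthonormal representation. They satisfy
\(|\langle0|\psi_x\rangle|^2=p(0)\geq(1-\beta)/k\).
\end{IEEEproof}

Given any representation \((\rho_x)\) of \(H_{k,L,m}\), define subspaces
\begin{equation}
W_0(x):=\ran\rho_x,\qquad
W_j(x):=W_{j-1}(x)+W_{j-1}(x+e_j),\qquad1\leq j\leq m.
\label{eq:W}
\end{equation}
Then \(W_{j-1}(x)\) is the sum of the spaces \(\ran\rho_{x+b}\) over
\(b\in\{0,1\}^{j-1}\times\{0\}^{m-j+1}\). By the definition of
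\(\mathcal G\),
\begin{equation}
W_{j-1}(x)\perp W_{j-1}(x+cLe_j),\qquad1\leq c\leq k-1.
\label{eq:Wperp}
\end{equation}
In what follows, \(\E_x\) is the uniform average over \(\mathbb Z_{kL}^m\).

\subsection{Growth of the Simulation Cost}

\begin{theorem}\label{thm:cayley}
One has \(\Sigma(H_{k,L,m})\geq(1+1/L)^m\). Consequently, for every
\(0<\eta\leq1\) there are graphs \(G\) with arbitrarily many vertices
\(N\) such that
\[
\vartheta(G)\leq2+\eta,\qquad
\chi^*(\overline G)\geq\Sigma(G)\geq
\exp\Bigl(\frac14\sqrt{\frac{\eta\ln N}{\ln\ln N}}\Bigr).
\]
\end{theorem}

\begin{IEEEproof}
Let \((\rho_x)\) be a representation with \(\rho_x\preceq T\). After
restricting to \(\ran T\), we may assume \(T\succ0\). For a subspace
\(W\), let \(\Pi\) be the projection onto \(T^{-1/2}W\), and put
\(T[W]:=T^{1/2}\Pi T^{1/2}\). This is the shorted operator of
\cite{Anderson}. It has range \(W\), it is monotone in \(W\), and
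\(0\preceq T[W]\preceq T\). Also \(\rho_x\preceq T[W_0(x)]\), because
\(T^{-1/2}\rho_xT^{-1/2}\) is a positive contraction with range
\(T^{-1/2}W_0(x)\). The numbers
\[
a_j:=\E_x\Tr T[W_j(x)]
\]
therefore satisfy \(a_0\geq1\) and \(a_m\leq\Tr T\).

Fix \(j\geq1\) and \(x\). Put \(F_i:=T[W_{j-1}(x+ie_j)]\) and
\(F_i^+:=T[W_j(x+ie_j)]\). By \eqref{eq:W}, \(F_i^+\) dominates both
\(F_i\) and \(F_{i+1}\). Let \(Q\) be the projection onto \(W_{j-1}(x)\).
Then \(QF_0=F_0\), and \(QF_L=0\) by \eqref{eq:Wperp}. Hence
\[
\Tr F_0=\sum_{i=0}^{L-1}\Tr Q(F_i-F_{i+1})
\leq\sum_{i=0}^{L-1}\Tr Q(F_i^+-F_{i+1})
\leq\sum_{i=0}^{L-1}\Tr(F_i^+-F_{i+1}).
\]
Averaging over \(x\) gives \(a_{j-1}\leq L(a_j-a_{j-1})\). Thus
\(\Tr T\geq a_m\geq(1+1/L)^m\).

For the second claim, take \(k=2\) and \(m:=\lfloor\eta L^2/12\rfloor\),
with \(L\) odd and large. Then
\(\beta\leq\frac12(e^{\eta/2}-1)\leq\eta/3\), so
Proposition~\ref{prop:cayleytheta} gives
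\(\vartheta\leq2/(1-\eta/3)\leq2+\eta\). We have \(\ln N=m\ln(2L)\), and
so \(\ln N/\ln\ln N\leq m\) once \(m\geq2L\). Finally,
\(\sqrt m/(L+1)\to\sqrt{\eta/12}>\frac14\sqrt\eta\). For large \(L\) it
follows that \(\ln\Sigma\geq m/(L+1)\geq\frac14\sqrt{\eta m}\).
\end{IEEEproof}

\subsection{The Optimal Exponent Below Order One}

\begin{theorem}\label{thm:renyi}
Let \(0<\alpha<1\). Every graph satisfies
\(\vartheta_\alpha(G)\leq\vartheta(G)^{1/(1-\alpha)}\). For each integer
\(k\geq2\), the graphs \(H_L:=H_{k,L,\lfloor L^{3/2}\rfloor}\) satisfy
\[
\vartheta(H_L)\to k,\qquad\vartheta_\alpha(H_L)\to k^{1/(1-\alpha)}
\]
as \(L\to\infty\) through odd integers. In particular, the exponent
\(1/(1-\alpha)\) cannot be lowered.
\end{theorem}

\begin{IEEEproof}
Put \(s:=1-\alpha\). For an optimal Lov\'asz pair \(((\psi_x),v)\), take
\(\rho_x=|\psi_x\rangle\langle\psi_x|\) and \(\sigma=|v\rangle\langle v|\).
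Then
\(\Tr(\rho_x^\alpha\sigma^s)=|\langle v|\psi_x\rangle|^2\geq1/\vartheta(G)\),
which proves the upper bound.

We next show that, with \(\tau:=2kL/m\),
\begin{equation}
\vartheta_\alpha(H_{k,L,m})\geq\Bigl(\frac1k+\tau^s\Bigr)^{-1/s}.
\label{eq:renyilower}
\end{equation}
Let \((\rho_x)\) be a representation and \(\sigma\) a density operator.
Let \(P_j(x)\) be the projection onto \(W_j(x)\). The numbers
\(b_j:=\E_x\Tr(\sigma P_j(x))\) lie in \([0,1]\), so
\(b_j-b_{j-1}\leq1/m\) for some \(j\geq1\). For this \(j\), put
\(Q_i:=P_{j-1}(x+ie_j)\) and \(Q_i^+:=P_j(x+ie_j)\). Since \(Q_i^+\)
dominates \(Q_i\) and \(Q_{i+1}\), the triangle inequality gives
\[
\|\sigma^{1/2}(Q_i-Q_{i+1})\sigma^{1/2}\|_1
\leq\Tr\sigma(2Q_i^+-Q_i-Q_{i+1}).
\]
Sum the right side over \(i\in\mathbb Z_{kL}\). The average of this sum
over \(x\) is \(2kL(b_j-b_{j-1})\leq\tau\). Fix an \(x\) at which the sum
is at most \(\tau\). Then, for every \(c\),
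\[
\|\sigma^{1/2}(Q_0-Q_{cL})\sigma^{1/2}\|_1\leq\tau.
\]
Because \(\|Q_0-Q_{cL}\|_\infty\leq1\), (F4) yields
\(\|\sigma^{s/2}(Q_0-Q_{cL})\sigma^{s/2}\|_{1/s}\leq\tau^s\).

By \eqref{eq:Wperp}, \(\sum_{c=0}^{k-1}Q_{cL}\preceq I\). We also have
\(\|\sigma^s\|_{1/s}=1\). The decomposition
\[
Q_0=\frac1k\sum_{c=0}^{k-1}Q_{cL}+\frac1k\sum_{c=0}^{k-1}(Q_0-Q_{cL})
\]
therefore gives \(\|\sigma^{s/2}Q_0\sigma^{s/2}\|_{1/s}\leq1/k+\tau^s\).
The state \(\rho_x\) is supported on \(\ran Q_0\), so H\"older's
inequality gives
\[
\Tr(\rho_x^\alpha\sigma^s)\leq\|Q_0\sigma^sQ_0\|_{1/s}
=\|\sigma^{s/2}Q_0\sigma^{s/2}\|_{1/s}\leq\frac1k+\tau^s.
\]
This proves \eqref{eq:renyilower}.

For \(m=\lfloor L^{3/2}\rfloor\), both \(\tau\) and \(\beta\) tend to
zero. The two limits now follow from Proposition~\ref{prop:cayleytheta},
\eqref{eq:renyilower}, and the upper bound.
\end{IEEEproof}

Together with Corollary~\ref{cor:four}, this shows that a parameter in
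\eqref{eq:chain} is bounded by a function of \(\vartheta\) if and only if
its order is less than one.

\appendices

\section{Proof of Lemma~\ref{lem:kraw}}

The assumptions force \(n\geq3\). Put \(J:=4\ln n/(1-\eps)\), so that
\(J\geq4\) and \(\delta=2J^2/n\). Let \(w\in\{d-1,d\}\). We use two
estimates for \(\kappa_j(w)\).

First, \(\kappa_j(w)\) is the expected product of \(j\) entries drawn
without replacement from a fixed string of weight \(w\). With replacement,
the expected product is \((1-2w/(n-1))^j\), and a position is repeated
with probability at most \(\binom j2/(n-1)\). The two expectations thus
differ by at most \(j(j-1)/(n-1)\). Also
\(|1-2w/(n-1)+\eps|\leq2/(n-1)\). Hence
\begin{equation}
|\kappa_j(w)-(-\eps)^j|\leq\frac{j(j+1)}{n-1}.\label{eq:low}
\end{equation}

Second, let \(z\in\{\pm1\}^{n-1}\) have independent entries, each equal to
\(-1\) with probability \(p:=d/n=(1+\eps)/2\). Let \(Y\) be its weight.
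Since
\[
\frac{\Pr[Y=y]}{\Pr[Y=y-1]}=\frac{(n-y)d}{y(n-d)},
\]
both \(d-1\) and \(d\) are modes of \(Y\). As \(Y\) takes \(n\) values,
\(\Pr[Y=w]\geq1/n\). For \(|S|=j\) and real \(\theta\),
\[
\sum_y\Pr[Y=y]\,\kappa_j(y)\,e^{\mathrm i\theta y}
=\E\bigl[\chi_S(z)e^{\mathrm i\theta Y}\bigr]=u_+^{\,n-1-j}\,u_-^{\,j},
\qquad u_\pm:=1-p\pm pe^{\mathrm i\theta}.
\]
Here \(|u_\pm|\leq1\) and
\[
|u_+u_-|\leq\frac{|u_+|^2+|u_-|^2}2=\frac{1+\eps^2}2\leq e^{-(1-\eps)/2}.
\]
If \(\min\{j,n-1-j\}\geq J\), the trigonometric polynomial above is
bounded by \(n^{-2}\), and so is each of its coefficients. In that case
\begin{equation}
|\kappa_j(w)|\leq\frac1n.\label{eq:mid}
\end{equation}

Note that \(\eps^j\leq e^{-(1-\eps)j}\leq1/n\) for \(j\geq J\). There are
three cases.
\begin{itemize}
\item If \(j<J\), then \eqref{eq:low} gives
\(|\lambda_j-(-\eps)^j|\leq J(J+1)/(n-1)\).
\item If \(j\geq J\) and \(n-1-j\geq J\), then \eqref{eq:mid} gives
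\(|\lambda_j-(-\eps)^j|\leq2/n\).
\item If \(j\geq J\) and \(i:=n-1-j<J\), then
\(\kappa_j(w)=(-1)^w\kappa_i(w)\). Since \(d\) is even,
\(\lambda_j=\frac12(\kappa_i(d)-\kappa_i(d-1))\). By \eqref{eq:low},
\(|\lambda_j-(-\eps)^j|\leq J(J+1)/(n-1)+1/n\).
\end{itemize}
As \(J\geq4\) and \(n\geq3\), each of these bounds is at most
\((\frac{15}8+\frac1{16})J^2/n\leq\delta\). \hfill\IEEEQED

\end{document}
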